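# A Short Proof of the Learnability of Bounded Unions of Noetherian Closed Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof, from the definitions, of the theorem of Kameda, Tokunaga and Yamamoto that their hypergraph procedure learns compact bounded unions of a Noetherian closed set system. One recursion replaces the theory of finite elasticity. It also computes the characteristic sets, whose computability was an assumption of the original theorem.

## 1 Introduction

In this paper, we revisit the learning of unions of at most $k$ closed sets from positive data. In [4], Kameda, Tokunaga and Yamamoto gave a procedure for this task that builds hypergraphs out of characteristic sets. They proved it correct for a Noetherian closed set system under two assumptions: the class of unions is *compact*, and the characteristic sets can be computed. To obtain these sets they combine three results. De Brecht et al. [2] showed that a Noetherian system has finite elasticity. Wright [10, 7] showed that unions preserve finite elasticity, by a Ramsey argument that can be replaced by König's lemma (see Kanazawa [5] and Akama [1]). Kobayashi [6] showed that finite elasticity yields characteristic sets. Computing them is then a separate task for each class, carried out for polynomial ideals in [9]. Compactness and characteristic sets had been linked earlier, for regular pattern languages, by Sato et al. [8].

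Our aim is to avoid this chain of results. We try to cover a closed set by $k$ others, handing one uncovered element at a time to each of the $k$ in turn. The ascending chain condition stops the process, and the elements handed out form a characteristic set. Search trees of this kind are familiar from the work of Jain and Sharma [3] on unions of pattern languages. As far as we know, it has not been observed that they make the computability assumption of [4] unnecessary. Convergence then follows from two facts about hyperedges. These correspond to Lemma 3.1 of [4] and to the first step of the Claim there, and we prove both. The second lemma of [4], its uniqueness argument and its counting argument are not needed.

The paper is organized as follows. In §2, we fix the definitions. In §3, we prove the theorem of [4], using no outside result except König's lemma. In §4, we apply the same branching to the data, and obtain a learner that does not need compactness.

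## 2 Preliminaries

### 2.1 Inferability from Positive Data

Let $U=\{u_1,u_2,\ldots\}$ be an effectively enumerated set. A *language* is a subset of $U$, and a *positive presentation* of a language $T$ is a sequence $f_1,f_2,\ldots$ with range $T$. A procedure *identifies* a class *in the limit* if, on every positive presentation of a member $T$, its outputs are eventually one fixed description of $T$.

A finite set $E\subseteq L$ is a *characteristic set* of $L$ in a class if every member of the class that contains $E$ contains $L$.

### 2.2 Closed Set System

A *closure operator* is an inclusion-preserving map $C:2^U\to2^U$ with $X\subseteq C(X)=C(C(X))$ for all $X$. The sets $C(X)$ are called *closed*, and they form a *closed set system* $\mathcal L$. We say that $X$ *generates* $C(X)$. The system is *Noetherian* if every strictly ascending chain of closed sets is finite.

As in [4], the system is taken to be recursive: one can decide whether $u\in C(F)$, given $u$ and a finite set $F$. For finite $F$ and $F'$, the inclusion $C(F)\subseteq C(F')$ is then decidable, since it is equivalent to $F\subseteq C(F')$.

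For $k\ge1$, let $\cup^{\le k}\mathcal L$ be the class of unions of at least one and at most $k$ closed sets. A tuple $G=(F_1,\ldots,F_m)$ of finite sets describes the language $L(G)=C(F_1)\cup\dots\cup C(F_m)$.

**Definition 2.1.** *The class $\cup^{\le k}\mathcal L$ is compact if a closed set that is covered by at most $k$ closed sets always lies in one of them.*

*Remark 2.1.* If $E$ is a characteristic set of a closed set $L$ in $\cup^{\le k}\mathcal L$, then $E$ generates $L$. Indeed, $C(E)$ is a member of the class and $E\subseteq C(E)\subseteq L$.

## 3 Main Result

Let $\mathcal L$ be a Noetherian closed set system. The procedure of [4] uses a map $\chi$ with the following property.

$(*)$ For each $L\in\mathcal L$, the set $\chi(L)$ is a characteristic set of $L$ in $\cup^{\le k}\mathcal L$, and $\chi(C(F))$ is computable from the finite set $F$.

As in the notation of [4], the set $\chi(L)$ is attached to $L$. Choices that depend on the generators are treated in Remark 3.2.

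Given a positive presentation $f_1,f_2,\ldots$, the hypergraph $\mathcal G_n$ has the vertex set $V_n=\{f_1,\ldots,f_n\}$. We keep its hyperedges in a list $H$, which is initially empty. The two procedures of [4] are as follows.

**Procedure 1:** Construction of $\mathcal G_n$ from $\mathcal G_{n-1}$.

1. For each $F\subseteq V_n$ with $f_n\in F$ and $\sharp F\ge2$, put $E=\chi(C(F))$. If $E\subseteq V_n$, delete the proper subsets of $E$ from $H$, and append $E$ unless it is already present.
2. If no hyperedge contains $f_n$, append $\{f_n\}$.

**Procedure 2:** Learning $\cup^{\le k}\mathcal L$. For $n=1,2,\ldots$:

1. Construct $\mathcal G_n$.
2. Find the maximal members, under inclusion, of $\{C(E)\mid E\in H\}$. For each, select one hyperedge that generates it, breaking ties by an ordering $\prec$.
3. Output the selected hyperedges in list order, keeping only $k$ of them if there are more.

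The ordering suggested in [4] is the *order of appearance*. We take it as the default, with the earlier hyperedge in $H$ preferred.

The following is Theorem 3.1 of [4], with $(*)$ turned from an assumption into a conclusion.

**Theorem 3.1.** *Let $\cup^{\le k}\mathcal L$ be compact. Then a map $\chi$ satisfying $(*)$ exists, and with any such map **Procedure 2** identifies $\cup^{\le k}\mathcal L$ in the limit. More precisely, write the target as $T=L_1\cup\dots\cup L_m$, where $m\le k$ and the closed sets $L_i$ are pairwise incomparable. On any positive presentation of $T$:*

(1) *For every $\prec$ and all large $n$, the output consists of $m$ hyperedges, whose closures are $L_1,\ldots,L_m$.*

(2) *For the order of appearance, the output itself is eventually constant.*

We use one lemma, which serves only to supply $\chi$. A reader who assumes $(*)$, as [4] does, may skip it.

**Lemma 3.1.** *If $\cup^{\le k}\mathcal L$ is compact, then some map $\chi$ satisfies $(*)$.*

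*Proof.* Given $L\in\mathcal L$, grow a tree of $k$-tuples of closed sets from the root $(C(\emptyset),\ldots,C(\emptyset))$. A node $(X_1,\ldots,X_k)$ is a leaf if some $X_j$ contains $L$. Otherwise $L\setminus\bigcup_jX_j$ is nonempty by compactness. Label the node with the first element $u$ of this set, and give it $k$ children, the $j$-th obtained by replacing $X_j$ with $C(X_j\cup\{u\})$. An infinite branch would strictly enlarge some coordinate infinitely often, so the tree is finite by König's lemma. Let $\chi(L)\subseteq L$ be the set of labels.

Suppose that closed sets $Y_1,\ldots,Y_k$, not necessarily distinct, cover $\chi(L)$. Walk down from the root, each time taking a $j$-th child such that $Y_j$ contains the current label. The inclusions $X_j\subseteq Y_j$ hold for all $j$ throughout the walk, so at the leaf some $Y_j$ contains $L$. Thus $\chi(L)$ is a characteristic set.

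If $L=C(F)$ with $F$ finite, the tree can be computed from $F$: store each $X_j$ by its finitely many generators, and use the membership and inclusion tests of §2.2. ∎

*Proof of Theorem 3.1.* Let $\chi$ be any map satisfying $(*)$.

(a) *Every hyperedge lies in some $L_j$.* This is clear for singletons. Any other hyperedge is a characteristic set of a closed set $L$ and is contained in $T$. Hence $L\subseteq T$, and compactness applies.

(b) *For each $i$, from some step on, a hyperedge contains $\chi(L_i)$.* Hyperedges are deleted only in favor of supersets, so it suffices to consider the first $n$ with $\chi(L_i)\subseteq V_n$. If $\sharp\chi(L_i)\le1$, the assertion holds because the hyperedges cover $V_n$. Otherwise $f_n\in\chi(L_i)$, so Procedure 1 tries $F=\chi(L_i)$. By Remark 2.1 it obtains $E=\chi(L_i)$, which enters $H$.

If a hyperedge $E$ contains a generating set of $L_i$, then $L_i\subseteq C(E)\subseteq L_j$ for some $j$ by (a), and so $C(E)=L_i$. By (b), therefore, all the $L_i$ are closures of hyperedges from some step on. By (a), they are exactly the maximal closures. This proves (1).

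For (2), the same observation shows that a hyperedge generating $L_i$ can be deleted only in favor of $\chi(L_i)$, which is then never deleted. So for each $i$, some hyperedge generating $L_i$ stays in $H$ forever. The initial segment of $H$ that ends with the last of these $m$ hyperedges can only lose entries, so it is eventually constant. By (1), the output is eventually the first generator of each $L_i$ in this segment. ∎

*Remark 3.1.* Statement (1) is what the proof in [4] establishes. For any $\prec$, it also gives an eventually constant output if the learner repeats its previous answer whenever the new one names the same closed sets. This can be decided by §2.2.

*Remark 3.2.* In [4], one may enlarge $\chi(C(F))$ to contain $F$. The proof of (1) applies unchanged with $E=F\cup\chi(C(F))$: this is still a characteristic set of $C(F)$, and $F=\chi(L_i)$ still gives $E=F$.

One might go further and let $E=E_F$ be an arbitrary characteristic set of $C(F)$ computed from $F$. Then (1) holds provided that Procedure 1 drops the condition $f_n\in F$. Fact (a) is unaffected. In place of (b), fix a finite generating set $F$ of $L_i$, which exists by Lemma 3.1 and Remark 2.1. Once $F\cup E_F\subseteq V_n$, a hyperedge contains the generating set $E_F$, or $F$ itself if $\sharp F\le1$. This is all that the proof of (1) uses.

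Without the proviso, this last version is false. Let the closed sets be $\emptyset$, the singletons and $U=\{1,2,\ldots\}$. This system is Noetherian and $\cup^{\le k}\mathcal L$ is compact. For $\sharp F\ge2$, the set
$$E_F=F\cup\{\max F+1,\ldots,\max F+k\}$$
has more than $k$ elements, so it is a characteristic set of $C(F)=U$. On the presentation $1,2,3,\ldots$, the condition $f_n\in F$ forces $E_F\not\subseteq V_n$. Hence only singletons become hyperedges, and $U$ is never learned.

*Example 3.1.* Take the ideals of $\mathbb Q[x,y]$ with $k=2$, and let $L=\langle x^2,y^3\rangle$. Suppose that the enumeration of $U$ begins with $x^2,\ y^3,\ x^2+y^3$. In Lemma 3.1, the root is labeled $x^2$ and its children are labeled $y^3$. The only other inner nodes are $(\langle x^2\rangle,\langle y^3\rangle)$ and its mirror image, both labeled $x^2+y^3$. We get $\chi(L)=\{x^2,y^3,x^2+y^3\}$, the set that Example 4.1 of [4] takes from [9].

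## 4 Learning Bounded Unions without Compactness

Theorem 3.1 concerns one particular procedure. If the procedure may be changed, we can grow the tree of Lemma 3.1 directly from the data, with no hypergraphs, characteristic sets or compactness. Identifiability in this generality is known from [2, 10]; the following gives a direct proof of it.

**Procedure 3:** Learning $\cup^{\le k}\mathcal L$ by branching. Start with a list $P$ whose only entry is the $k$-tuple $(\emptyset,\ldots,\emptyset)$. For $n=1,2,\ldots$:

1. Replace each $G\in P$ such that $f_n\notin L(G)$ by the $k$ tuples obtained by adding $f_n$ to one coordinate of $G$.
2. Output the first $G\in P$ that minimizes $\sharp(L(G)\cap\{u_1,\ldots,u_n\})$.

**Theorem 4.1.** *For every Noetherian closed set system $\mathcal L$, **Procedure 3** identifies $\cup^{\le k}\mathcal L$ in the limit.*

*Proof.* Write the target as $T=L_1\cup\dots\cup L_k$, allowing repetitions. The replacements form a $k$-ary tree in which each edge strictly enlarges the closure of one coordinate. As in Lemma 3.1 this tree is finite, so $P$ is eventually constant.

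By induction on $n$, after step $n$ every $G\in P$ satisfies $f_1,\ldots,f_n\in L(G)$, and some $(F_1,\ldots,F_k)\in P$ satisfies $F_j\subseteq L_j$ for all $j$. Hence every entry of the final list describes a superset of $T$, and at least one describes $T$. For large $n$, the proper supersets have a strictly larger count in step 2. The output therefore settles on the first entry that describes $T$. ∎

## 5 Conclusions

The correctness of the hypergraph procedure comes down to two facts: each hyperedge lies in a component of the target, and each component is eventually generated by a hyperedge. The characteristic sets that it needs are the labels of a finite search tree. Finite elasticity is therefore not required, and in the compact case no separate algorithm for characteristic sets has to be supplied. We make no claim about efficiency, for which explicit constructions such as that of [9] remain useful.

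## References

1. Akama, Y.: Set Systems: Order Types, Continuous Nondeterministic Deformations, and Quasi-Orders. arXiv:1106.5294 (2011)
2. de Brecht, M., Kobayashi, M., Tokunaga, H., Yamamoto, A.: Inferability of Closed Set Systems from Positive Data. In: JSAI 2006. LNCS (LNAI), vol. 4384, pp. 265–275. Springer, Heidelberg (2007)
3. Jain, S., Sharma, A.: Elementary Formal Systems, Intrinsic Complexity, and Procrastination. Information and Computation 132, 65–84 (1997)
4. Kameda, Y., Tokunaga, H., Yamamoto, A.: Learning Bounded Unions of Noetherian Closed Set Systems Via Characteristic Sets. In: ICGI 2008. LNCS (LNAI), vol. 5278, pp. 98–110. Springer, Heidelberg (2008)
5. Kanazawa, M.: Learnable Classes of Categorial Grammars. CSLI Publications, Stanford (1998)
6. Kobayashi, S.: Approximate Identification, Finite Elasticity and Lattice Structure of Hypothesis Space. Technical Report, University of Electro-Communications (1996)
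7. Motoki, T., Shinohara, T., Wright, K.: The Correct Definition of Finite Elasticity: Corrigendum to Identification of Unions. In: Proc. of COLT 1991, p. 375. Morgan Kaufmann (1991)
8. Sato, M., Mukouchi, Y., Zheng, D.: Characteristic Sets for Unions of Regular Pattern Languages and Compactness. In: ALT 1998. LNCS (LNAI), vol. 1501, pp. 220–233. Springer, Heidelberg (1998)
9. Takamatsu, I., Kobayashi, M., Tokunaga, H., Yamamoto, A.: Computing Characteristic Sets of Bounded Unions of Polynomial Ideals. In: JSAI 2007. LNCS (LNAI), vol. 4914, pp. 318–329. Springer, Heidelberg (2008)
10. Wright, K.: Identification of Unions of Languages Drawn from an Identifiable Class. In: Proc. of COLT 1989, pp. 328–333. Morgan Kaufmann (1989)
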